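# Trajectory Algorithms for Partly Convex Stochastic Programs: The Optimal Number of Oracle Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** An expectation of bounded Lipschitz functions is to be minimized globally. Every sample function is convex in $n$ variables, is not assumed convex in the remaining $d$, and may be queried repeatedly for values and subgradients. For fixed $d$, uniformly in $n$, the worst-case number of calls needed for accuracy $\varepsilon$ is shown to be $\min\{\sqrt n,1/\varepsilon\}\,\varepsilon^{-\chi+o(1)}$. The exponent $\chi$ is explicit. It equals $\max\{2,d\}$ for $n<2d$ and tends to $d+1$ as $n$ grows, whereas the standard slice-by-slice method has exponent $d+2$. The same bound holds for computing the whole quasioptimal trajectory. Arithmetic operations are not counted.

**Key words.** Global optimization, partly convex programming, trajectory algorithms, stochastic programming, oracle complexity.

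## 1. Introduction

We study the stochastic program

$$F(y,z)=\mathsf E f(y,z,\xi)\to\min_{y\in Y,\ z\in Z}.\tag{1}$$

Here $Y$ is a known convex body in the unit ball $\mathbb B$ of $\mathbb R^n$, $Z=[0,1]^d$, and $n,d\ge1$. We write $|y|$ for the Euclidean norm and $\|z\|$ for the maximum norm.

ASSUMPTION 1.1. *For every $\xi$ the function $f$ is convex in $y$, satisfies $|f|\le1$, and*

$$|f(y,z,\xi)-f(y',z',\xi)|\le|y-y'|+\|z-z'\|.$$

Set

$$\varphi(z)=\min_{y\in Y}F(y,z),\qquad G(y,z)=F(y,z)-\varphi(z).$$

Then $\varphi$ is 1-Lipschitz and $G(y,\cdot)$ is 2-Lipschitz.

DEFINITION 1.2. An algorithm may randomize and may draw independent copies of $\xi$. A *call* names a point of $Y\times Z$ and one copy, new or already used. It returns $f(y,z,\xi)$ and a measurably selected subgradient $g$ in $y$, with $|g|\le1$. The algorithm has no other information on $f$ or $\xi$. □

DEFINITION 1.3. An *$\varepsilon$-quasioptimal trajectory* is a pair of maps $\hat y:Z\to Y$ and $\hat\varphi:Z\to\mathbb R$, with finitely many values, such that

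$$G(\hat y(z),z)\le\varepsilon,\qquad|\hat\varphi(z)-\varphi(z)|\le\varepsilon\qquad\forall z\in Z.\qquad\square$$

Let $T_{\rm tr}(\varepsilon)$ be the least number of calls that suffices to find such a trajectory with probability at least $3/4$, for every $Y$ and every problem satisfying Assumption 1.1. Define $T_{\rm opt}(\varepsilon)$ in the same way for finding an $\varepsilon$-optimal solution of (1).

LEMMA 1.4. $T_{\rm opt}(3\varepsilon)\le T_{\rm tr}(\varepsilon)$.

*Proof.* If $z$ minimizes $\hat\varphi$, then $F(\hat y(z),z)\le\hat\varphi(z)+2\varepsilon\le\min\varphi+3\varepsilon$. □

Sturua and Zavriev [1] proposed this reduction for deterministic problems and followed the trajectory by subgradient steps. The purpose of such a method is to let the work done for one $z$ serve for its neighbours. We determine how much can be saved in this way for problem (1).

The best general bound known to us saves nothing. Stochastic subgradient descent [2], followed by averaging of values, at each node of an $\varepsilon$-grid gives

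$$T_{\rm tr}(\varepsilon)\le C\varepsilon^{-d-2}\ln(1/\varepsilon).\tag{2}$$

In fixed dimension, multilevel integration [3] in all the variables gives the exponent $\max\{2,n+d\}$, which is smaller only for $n=1$. The bounds for solution paths in [4, 5] rely on regularity, such as smoothness and strong convexity, that is absent here.

Set $\mu=(n-1)/2$, $\alpha=\min\{1/2,\ d/(d+\mu)\}$, and

$$\chi_0=\max\{d,\ 1+\alpha(d+\mu-1)\}=\begin{cases}d,&n<2d,\\ d+\frac14,&n=2d,\\ d+\dfrac{n-1}{n-1+2d},&n>2d,\end{cases}\qquad\chi=\max\{2,\chi_0\}.\tag{3}$$

Our main result, Theorem 3.1, is that for fixed $d$, uniformly in $n$, both $T_{\rm opt}$ and $T_{\rm tr}$ equal $\min\{\sqrt n,1/\varepsilon\}\,\varepsilon^{-\chi+o(1)}$.

Several earlier ideas are used. Multilevel estimation over a parameter is due to Heinrich [3], and sampled gradients serve as control variates in [6]. That the nonnegative gap between a convex sample and its tangent has small variance is the key observation of [7]. Hiding convex functions in disjoint spherical caps follows Feldman [8]. Regret bounds with the factor $\sqrt n$ were obtained in [9–11], and Lemma 6.1 is a simple bound of that kind. Lemma 6.2 combines chaining with a change of measure, as in [12].

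Section 2 gives two algorithms for the parametric problem. Section 3 states the main theorem, and Section 4 constructs the examples for its lower bound. The remaining proofs are in the Appendix.

The letters $C,c$ denote positive constants that may change from line to line. They may depend on $d$, and on other parameters only where stated. The accuracy $\varepsilon$ is assumed small in terms of the same parameters.

## 2. Two Finite Algorithms for the Parametric Problem

The first algorithm passes a random affine minorant of the sample function from one node to the next, together with an estimate of its mean. One call gives the tangent

$$l[y,z,\xi]=f(y,z,\xi)+\langle g,\cdot-y\rangle.$$

Divide $Z$ into dyadic cells of side $\omega_j=2^{-j}$, $0\le j\le J$. Here $J$ is the least integer with $4(J+1)2^{-J}\le\varepsilon$. With small absolute constants $c_1,c_2$, set

$$\Omega_j=4(J+1)\omega_j,\qquad\Lambda=(d+4)\ln\frac1\varepsilon,\qquad\theta_j=\frac{c_12^{j-J}}{J+1},$$

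$$m_j=\Big\lceil\frac{\sqrt n\,\Lambda^2}{\theta_j^2\Omega_j}\Big\rceil,\qquad\eta_j=\frac{c_2\theta_j\sqrt n}{2J+2}.$$

Each cell is processed after its parent and produces a list of points and an affine function $\hat\ell$. Take a cell of level $j$ with centre $z$. Let its parent have centre $z'$ and affine function $\hat\ell'$. Omit the index $j$, and put $\hat a=\hat\ell'-\omega$ and $\psi(r)=r-\theta|r|$.

For $t=1,\dots,m$, let $y_t$ be the mean of the density on $Y$ proportional to

$$\exp\Big(-\frac n2|y|^2+\eta\sum_{s<t}\psi\big(w_s(y_s)-w_s(y)\big)\Big).\tag{4}$$

Draw a new copy $\xi_t$ and a uniformly random point $y_t'$ from the parent's list. Using two calls, form

$$a_t=l[y'_t,z',\xi_t]-\omega,\qquad v_t=l[y_t,z,\xi_t]-a_t,\qquad w_t=v_t+\hat a.\tag{5}$$

At level 0 take $a_t=\hat a=-1$ instead. The cell returns the list $y_1,\dots,y_m$ and

$$\hat\ell=\frac1m\sum_tw_t,\qquad\hat y=\frac1m\sum_ty_t,\qquad\hat\varphi=\frac1m\sum_tw_t(y_t).\tag{6}$$

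The output consists of $\hat y,\hat\varphi$, taken constant on each cell of level $J$.

THEOREM 2.1. *Let Assumption 1.1 hold. If $n\le\varepsilon^{-2}$, algorithm (4)–(6) finds an $\varepsilon$-quasioptimal trajectory with probability at least $1-\varepsilon$, using at most $\sqrt n\,\varepsilon^{-d-1}\ln^C(1/\varepsilon)$ calls. Hence, by (2), for all $n$*

$$T_{\rm tr}(\varepsilon)\le\min\{\sqrt n,1/\varepsilon\}\,\varepsilon^{-d-1}\ln^C(1/\varepsilon).$$

For fixed $n$ more can be saved. Near the trajectory, convexity usually determines a sample value quite accurately from a few others, so most calls can be omitted. This gives the following estimate.

LEMMA 2.2. *Let Assumption 1.1 hold. Fix $n$, an integer $J\ge1$ and a number $C_0$, and let constants depend on them. Suppose that $\varepsilon/32\le\delta\le1$, and that $X\subset Y\times Z$ consists of at most $C_0\varepsilon^{-d}$ points with $G\le16\delta$. Put $\eta=\varepsilon^{1+1/J}/\delta$. There is a procedure that*

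(i) *moves each $(y,z)\in X$ to $((1-\eta)y+\eta y^\circ(z),\,z)$, where $y^\circ(z)\in Y$ and $G(y^\circ(z),z)\le C\delta$;*

(ii) *with probability at least $1-\varepsilon$, estimates $F$ within $\delta$ at all the moved points.*

*Its expected number of calls is at most $\varepsilon^{-\chi-(d+2)/J}$, and it uses no subgradients.*

Theorem 2.1 and Lemma 2.2 are proved in the Appendix.

THEOREM 2.3. *Under Assumption 1.1, for fixed $n$ and $d$, we have $T_{\rm tr}(\varepsilon)\le\varepsilon^{-\chi+o(1)}$. Function values suffice.*

*Proof.* Fix $J$. Take $C\varepsilon^{-d}$ nodes forming an $\varepsilon/4$-net of $Z$, and treat all of them simultaneously. At a node $z$, let $S(\omega)=\{y:G(y,z)\le\omega\}$, and let $V(\omega)$ be the largest volume of a simplex in $S(\omega)$. Put $\gamma=16^{-n}/4$. For $\omega=2,1,\frac12,\dots$ we maintain a simplex $\Delta$ with

$$\Delta\subset S(\omega),\qquad\operatorname{vol}\Delta\ge\gamma V(\omega).\tag{7}$$

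Initially $S(2)=Y$, so no calls are needed. We describe the passage from $\omega$ to $\omega/2$.

By Cramer's rule, the barycentric coordinates of any point of $S(\omega)$ with respect to $\Delta$ are at most $1/\gamma$ in modulus. Shrink a largest simplex of $S(\omega)$ by the factor 16 towards a minimizer. The result lies in $S(\omega/16)$ and has volume $16^{-n}V(\omega)\ge16^{-n}\operatorname{vol}\Delta$. In barycentric coordinates it therefore belongs to a compact family of nondegenerate simplices that depends only on $n$.

There is a finite set $\Gamma$ such that every member of this family contains a simplex with vertices in $\Gamma$ and at least half its volume. Take as candidates the points of $\Gamma$ lying in $Y$. They include $n+1$ *good* points with $G\le\omega/16$ that span volume at least $2\gamma V(\omega)$.

For $\delta=\frac18,\frac1{16},\dots,\frac{\omega}{16}$, apply Lemma 2.2 to the remaining candidates of all nodes and replace them by the moved points. At each node, discard the candidates whose estimate exceeds the least estimate by more than $4\delta$.

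A move raises $G$ by at most $C\varepsilon^{1+1/J}$ and multiplies volumes by $(1-\eta)^n$, where $\eta\le32\varepsilon^{1/J}$. There are $O(\ln(1/\varepsilon))$ moves. Hence the good points keep $G\le\omega/8\le2\delta$ and span volume at least $\gamma V(\omega)$. In particular, they are never discarded. Every survivor has $G\le8\delta$, as the next round requires. After the last round the survivors lie in $S(\omega/2)$, and the largest simplex they span satisfies (7) for $\omega/2$.

Stop after the first stage with $\omega\le\varepsilon$. Choose a survivor and its estimate at each node, and assign to each $z$ the data of a nearest node. This is an $\varepsilon$-quasioptimal trajectory.

Lemma 2.2 is applied $O(\ln^2(1/\varepsilon))$ times. Abort if the number of calls exceeds ten times the sum of the corresponding bounds. By Markov's inequality, applied up to the first failed estimate, the total failure probability is at most $1/10+o(1)$. Since $J$ is arbitrary, the theorem follows. □

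## 3. The Complexity of the Global Search

THEOREM 3.1. *Fix $d$, and consider problems (1) under Assumption 1.1 with the oracle of Definition 1.2.*

(i) *As $\varepsilon\to0$, uniformly in $n\ge1$, both $T_{\rm opt}(\varepsilon)$ and $T_{\rm tr}(\varepsilon)$ equal*

$$\min\{\sqrt n,1/\varepsilon\}\ \varepsilon^{-\chi(n,d)+o(1)}.$$

(ii) *If $n\ge C\ln(1/\varepsilon)$, both are within a factor $\ln^C(1/\varepsilon)$ of $\min\{\sqrt n,1/\varepsilon\}\,\varepsilon^{-d-1}$.*

*Proof.* By Lemma 1.4 it is enough to bound $T_{\rm tr}$ from above and $T_{\rm opt}$ from below. Theorem 2.1 and Example 4.4 give (ii). Examples 4.2 and 4.3 show that, for each fixed $n_0$,

$$T_{\rm opt}(\varepsilon)\ge\varepsilon^{-\chi(n_0,d)+o(1)}\quad\text{uniformly in }n\ge n_0.\tag{8}$$

Together with Theorem 2.3, this proves (i) for each fixed $n$.

For uniformity, take $\beta>0$ and choose $n_0$ such that $d+1-\beta\le\chi(n,d)\le d+1$ for $n\ge n_0$. In that range, Theorem 2.1 gives the upper bound in (i) within a factor $\varepsilon^{-\beta-o(1)}$. The lower bound, within the same factor, follows from (ii) if $n\ge C\ln(1/\varepsilon)$, and from (8) otherwise. Only finitely many $n$ remain. □

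Table I. The exponent $\chi(n,d)$

| | $n\le3$ | $n=4$ | $n=5$ | $n=6$ | $n=7$ | $n\to\infty$ | bound (2) |
|---|---|---|---|---|---|---|---|
| $d=1$ | 2 | 2 | 2 | 2 | 2 | 2 | 3 |
| $d=2$ | 2 | 9/4 | 5/2 | 23/9 | 13/5 | 3 | 4 |
| $d=3$ | 3 | 3 | 3 | 13/4 | 7/2 | 4 | 5 |

## 4. Hard Examples

In the following construction the trajectory passes $N$ sites. Rare samples raise the objective at every site except one, and the samples that affect a site are visible only near it.

LEMMA 4.1. *Let $r,q,M$ be positive integers and $\lambda,t$ positive numbers with*

$$rq\le M,\qquad r8^{-q}\le\tfrac18,\qquad2\lambda\le t\le1,\qquad rq\lambda^2\le1.$$

*Put $\kappa=2rq\lambda/(Mt)$. Let $N\ge8$ unit vectors $u_s\in\mathbb R^{n_0}$ and points $z_s\in Z$ satisfy, for $s\ne s'$,*

$$\kappa|u_s-u_{s'}|^2\le\|z_s-z_{s'}\|,\tag{9}$$

$$|u_s-u_{s'}|\ge3\sqrt t\quad\text{or}\quad\|z_s-z_{s'}\|\ge3t.\tag{10}$$

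*Then $T_{\rm opt}(\varepsilon)\ge NM/64$ whenever $n\ge n_0+r(q-1)$ and $\varepsilon\le c_0r\lambda/M$. Here $c_0$ is an absolute constant.*

*Proof.* Let $y=(p,x)$, where $p$ lies in the unit ball of $\mathbb R^{n_0}$ and $|x_{kl}|\le\lambda$ for $1\le k\le r$, $1\le l<q$. Put $x_{k0}=x_{kq}=\lambda$. Any further variables range over a unit ball and are ignored. Set

$$\rho_s=1-\langle u_s,p\rangle+\|z-z_s\|,$$

$$f_0(p,z)=\max_s\big[\kappa(1-\langle u_s,p\rangle)-\|z-z_s\|\big]+2\min_s\|z-z_s\|.$$

If $\rho_s\le t$, then $|p-u_s|^2\le2t$ and $\|z-z_s\|\le t$. By (10), the sets $\{\rho_s\le t\}$ are disjoint. By (9), $f_0(u_s,z_s)=0$. Since $\kappa\le1$, we also have $f_0\ge\kappa\rho_s$ whenever $z_s$ is a site nearest to $z$.

Choose a site $s^*$ uniformly at random. Give each site an $r\times q$ array of signs $\sigma_{kl}$. The arrays are independent and uniform, subject to every row having product $+1$ at $s^*$ and $-1$ at the other sites. Place the $rq$ *cards* $(k,l,\sigma_{kl})$ of site $s$ uniformly at random in distinct *slots* $(s,i)$, $1\le i\le M$. Let $\xi$ be uniform on $\{1,\dots,M\}$, and define

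$$f(y,z,i)=f_0(p,z)+\max\Big\{0,\ \max\big(|x_{k,l-1}-\sigma x_{kl}|-2\lambda\rho_s/t\big)\Big\}.$$

The inner maximum runs over all $s$ for which slot $(s,i)$ holds a card $(k,l,\sigma)$. This function is convex in $y$. After $y$ and $f$ are rescaled by absolute constants, $Y\subset\mathbb B$ and Assumption 1.1 holds.

At $p=u_{s^*}$, $z=z_{s^*}$, $x_{kl}=\lambda\sigma_{k1}\cdots\sigma_{kl}$, with the signs of $s^*$, we have $F=0$. In a row with product $-1$, the triangle inequality gives $\sum_l|x_{k,l-1}-\sigma_{kl}x_{kl}|\ge2\lambda$. Thus, if a site $s\ne s^*$ is nearest to $z$,

$$F\ge\kappa\rho_s+\frac{2r\lambda-2rq\lambda\rho_s/t}{M}=\frac{2r\lambda}M.$$

So an $\varepsilon$-optimal solution identifies $s^*$.

Terms with $\rho_s>t$ are negative. Hence, with a fixed rule for choosing active pieces, a call can be answered by opening at most one slot. We allow the algorithm to open any $NM/64$ slots adaptively.

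Compare with the experiment in which all row products are $-1$, independently of $s^*$. Any $q-1$ signs of a row are independent and uniform in both experiments. The two runs can therefore be coupled until the last card of some row of $s^*$ is opened.

In the second experiment, at most $N/8$ sites have more than $M/8$ slots opened. The slots of a site, taken in the order of first opening, hold a uniformly random arrangement. So the first $\lfloor M/8\rfloor$ of them contain a full row with probability at most $r8^{-q}\le1/8$. The coupling thus fails with probability at most $1/4$. The algorithm succeeds with probability at most $1/4+1/N<3/4$. □

EXAMPLE 4.2. Take $r=q=M=n_0=1$, $t=2\lambda=2\varepsilon/c_0$, equal vectors $u_s$, and a grid of step $3t$. Lemma 4.1 gives $T_{\rm opt}\ge c\varepsilon^{-d}$.

Next take $Y=\mathbb B$ and $f=\xi y_1$, where $\xi=\pm1$ has mean $2\varepsilon$ or $-2\varepsilon$. An $\varepsilon$-optimal point reveals the sign of the mean, which gives the classical bound $T_{\rm opt}\ge c\varepsilon^{-2}$.

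EXAMPLE 4.3. Fix $n_0\ge2d$ and an integer $J\ge1$, and let constants depend on them. Let $\mu,\alpha,\chi_0$ correspond to $n_0$. For small $\beta>0$ set

$$t=\beta^\alpha,\qquad A=(t/\beta)^{1/J},\qquad D=t^{-1/(2J)}.$$

The definition of $\alpha$ gives $A\ge D^2$ and $A^d\ge D^{n_0-1}$. We can therefore choose at least $cD^{n_0-1}$ pairs $(b_k,e_k)$ such that

- the points $b_k\in[0,\frac12]^d$ are at mutual distances at least $2/A$;
- the points $e_k\in\mathbb R^{n_0-1}$ have norms at most $1/4$ and mutual distances at least $4/D$.

To each word $(k_0,\dots,k_{J-1})$ and each point $z^0$ of a grid of step $4t$ in $[0,1-t]^d$, assign the site

$$z=z^0+t\sum_iA^{-i}b_{k_i},\qquad u=\big(v,\sqrt{1-|v|^2}\big),\qquad v=\sum_iD^{-i}e_{k_i}.$$

There are $N\ge ct^{-d-\mu}$ sites. Sites with different $z^0$ have $\|z-z'\|\ge3t$. If two words first differ in position $i$, summing the geometric tails gives

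$$\|z-z'\|\ge tA^{-i-1},\qquad3\sqrt t\le3D^{-i-1}\le|u-u'|\le2D^{-i}.$$

Thus (10) holds. Take $r=q=1$, $\lambda=t/2$ and $M=\lceil4At/\beta\rceil$, so that $\kappa=1/M$. Then (9) holds because $(A/D^2)^i\le(A/D^2)^J=t^2/\beta$.

Finally, $t/M\ge\beta^{1+1/J}/8$ and $NM\ge ct^{1-d-\mu}/\beta=c\beta^{-\chi_0}$. Therefore

$$T_{\rm opt}(c\beta^{1+1/J})\ge c\beta^{-\chi_0}\qquad(n\ge n_0).$$

Since $J$ is arbitrary, this and Example 4.2 prove (8).

EXAMPLE 4.4. Let $n\ge C\ln(1/\varepsilon)$. Set $n_0=\lfloor n/2\rfloor$, $t=1/9$, $q=\lceil\log_2(1/\varepsilon)\rceil$, and

$$r=\Big\lfloor\min\Big\{\frac n{2q},\frac1{\varepsilon^2q^4}\Big\}\Big\rfloor,\qquad\lambda=\frac1{18\sqrt{rq}},\qquad M=\Big\lfloor\frac{c_0r\lambda}\varepsilon\Big\rfloor.$$

For small $\varepsilon$ the numerical conditions of Lemma 4.1 hold, and $\kappa$ is of order $q\varepsilon$. Let the $z_s$ form a grid of step $4\kappa$, so that $c(q\varepsilon)^{-d}\le N\le\varepsilon^{-d}$. The unit sphere of $\mathbb R^{n_0}$ contains at least $e^{n_0/8}\ge N$ points at mutual distances at least 1. Choose the $u_s$ among them. Then (9) and (10) hold, and

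$$T_{\rm opt}(\varepsilon)\ge NM/64\ge\min\{\sqrt n,1/\varepsilon\}\,\varepsilon^{-d-1}\ln^{-C}(1/\varepsilon).$$

## 5. Conclusion

For Lipschitz partly convex samples that can be reused, Theorem 3.1 measures what is gained by sharing information along the trajectory. For fixed $d$ and up to factors $\varepsilon^{o(1)}$:

- With $d=1$ and fixed $n$, the global search costs as much as estimating a single expectation.
- With $d\ge2$ and $n<2d$, it costs as much as deterministic Lipschitz minimization over $Z$ alone. The threshold $2d$ is sharp.
- For large $n$, the gain over (2) is the factor $\max\{1,1/(\varepsilon\sqrt n)\}$, and no algorithm gains more.

These statements concern oracle calls and the worst body $Y$. We have not analysed the arithmetic cost, which includes computing the means of the densities (4).

## 6. Appendix

Here we prove Theorem 2.1 and Lemma 2.2.

LEMMA 6.1. *Let $w_1,\dots,w_m$ be affine functions with gradients of norm at most $R$. Let $0<\theta\le1$, let $\eta=c_2\theta\sqrt n/R$, and define $y_t$ by (4). Then for all $y\in Y$*

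$$\Psi(y):=\sum_t\psi\big(w_t(y_t)-w_t(y)\big)\le CR\sqrt n\,\ln(em)/\theta.$$

*Proof.* Let $\pi_t$ be the distribution (4). Since $\psi$ is concave, its density is $e^{-n|y|^2/2}$ times a log-concave function. Under $\pi_t$, the variable $r=w_t(y_t)-w_t(y)$ is log-concave with mean zero. By the Brascamp–Lieb inequality [13], its variance is at most $R^2/n$. So $s=\int|r|\,d\pi_t$ satisfies $\eta s\le c_2\theta$.

A log-concave variable satisfies $\pi_t(|r|>us)\le Ce^{-cu}$ for $u>0$ [14]. Using $e^x\le1+x+x^2e^{|x|}$, we obtain for small $c_2$

$$\int e^{\eta\psi(r)}d\pi_t\le1-\eta\theta s+C\eta^2s^2\le1.$$

Multiplying over $t$ gives $\int e^{\eta\Psi}d\pi_1\le1$. The set $(1-1/m)y+Y/m$ has $\pi_1$-measure at least $m^{-n}e^{-n/2}$, and on it $\Psi\ge\Psi(y)-4R$. Hence $\Psi(y)\le4R+n\ln(em)/\eta$. □

Below, $\mathsf E_t$ denotes expectation conditional on everything before step $t$.

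LEMMA 6.2. *Let $v_1,\dots,v_m$ be adapted random affine functions with $|v_t|\le1$ on $\mathbb B$. Let $V_t=v_t$ for all $t$, or $V_t=|v_t|$ for all $t$. Suppose $0<\theta\le1$ and $\Lambda\ge\ln(em)$. With probability at least $1-e^{-\Lambda}$, for all $y\in\mathbb B$,*

$$\Big|\sum_t\big(V_t(y)-\mathsf E_tV_t(y)\big)\Big|\le\theta\sum_t\mathsf E_t|v_t(y)|+C\sqrt n\,\Lambda^2/\theta.$$

*Proof.* For $0\le i\le I=\lceil\log_2m\rceil+1$ set

$$\lambda_i=2^{1-i},\qquad\sigma_i=\frac{\lambda_i}{4\sqrt\Lambda},\qquad S_i(u)=\operatorname{sgn}(u)(|u|-\lambda_i)_+.$$

For points $y^0,\dots,y^I\in\mathbb R^n$ and $i\ge1$, let $X_{ti}$ be $S_i(V_t(y^i))-S_{i-1}(V_t(y^{i-1}))$ truncated to $[-3\lambda_i,3\lambda_i]$. Let $\mathsf M_y$ denote averaging over independent $y^i\sim N(y,\sigma_i^2\mathrm{Id})$.

Fix $v_t$ and $y\in\mathbb B$. Outside an event of probability at most $2(I+1)e^{-2\Lambda}\le C/m$, we have $|V_t(y^i)-V_t(y)|\le\lambda_i/2$ for all $i$. In that case no truncation occurs, and $\sum_iX_{ti}$ telescopes to $S_I(V_t(y^I))$. Moreover, $X_{ti}=0$ unless $\lambda_i<2|v_t(y)|$. Since always $\sum_i|X_{ti}|\le6$,

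$$\Big|V_t(y)-\sum_i\mathsf M_yX_{ti}\Big|\le\frac Cm,\qquad\sum_i\mathsf M_y|X_{ti}|\le12|v_t(y)|+\frac Cm.\tag{11}$$

Put $\vartheta=\theta/12$ and

$$\Xi_i^\pm=\frac{\vartheta}{3\lambda_i}\sum_t\big(\pm(X_{ti}-\mathsf E_tX_{ti})-\vartheta\,\mathsf E_t|X_{ti}|\big).$$

For fixed $y^{i-1},y^i$, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathsf Ee^{\Xi_i^\pm}\le1$. Let $\nu_i=N(0,(\sigma_i^2+1/n)\mathrm{Id})$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$ all the integrals $\int e^{\Xi_i^\pm}d\nu_{i-1}d\nu_i$ are at most $e^{3\Lambda}$.

For $y\in\mathbb B$, the relative entropy of $N(y,\sigma_i^2\mathrm{Id})$ with respect to $\nu_i$ is at most

$$\frac n2\ln\Big(1+\frac1{n\sigma_i^2}\Big)\le\frac{\sqrt n}{2\sigma_i}.$$

A change of measure and Jensen's inequality now give $\mathsf M_y\Xi_i^\pm\le\sqrt n/\sigma_i+3\Lambda$ for all $y\in\mathbb B$. Multiply by $3\lambda_i/\vartheta$, sum over $i$, and apply (11). □

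Now consider one cell of algorithm (4)–(6), and omit $z$ and $j$ from the notation. Set

$$\bar a=\mathsf E_ta_t,\qquad\bar\ell=\frac1m\sum_t\mathsf E_t\,l[y_t,z,\xi_t],\qquad U(y)=G(y)+\Omega.$$

Note that $\bar a=\bar\ell'-\omega$, where the prime refers to the parent.

LEMMA 6.3. *There is an absolute constant $C_1$ with the following property. Let $n\le\varepsilon^{-2}$ and $\kappa=\kappa^\circ+C_1\theta\le1/24$. Suppose that on $Y$*

$$|\hat a-\bar a|\le\kappa^\circ U,\qquad\bar a\ge\varphi-U.\tag{12}$$

*Then, with conditional probability at least $1-3e^{-\Lambda}$,*

$$|\hat\ell-\bar\ell|\le\kappa U,\qquad\bar\ell\ge\varphi-4\kappa U\quad\text{on }Y,\tag{13}$$

*and both $G(\hat y)$ and $|\hat\varphi-\varphi|$ are at most $\Omega/4$.*

*Proof.* On $\mathbb B$ we have $|v_t|\le7$. By induction on the level, the gradients of $w_t$ have norm at most $2J+2$. For small $\varepsilon$, both $J+1$ and $\ln(em)$ are at most $\Lambda$. Subtracting one constant from $f$, $a_t$ and $\hat a$, we may assume $\varphi=0$. Then $-U\le\bar a\le G$ and $|\hat a|\le2U$.

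The function $h_t=f(\cdot,z,\xi_t)-a_t$ is nonnegative on $Y$. We have $v_t\le h_t$, with equality at $y_t$, and $\mathsf E_th_t=G-\bar a\le2U$. Hence $|v_t|\le2h_t-v_t$. Writing $\bar\ell_-=\max\{0,-\bar\ell\}$, we get

$$\frac1m\sum_t\mathsf E_t|v_t|\le2G-\bar a-\bar\ell\le3U+\bar\ell_-.$$

Put $\bar G=\frac1m\sum_tG(y_t)$ and $\bar U=\bar G+\Omega$. The choice of $m$ gives $\sqrt n\Lambda^2/(\theta m)\le\theta\Omega$. After division by 7, apply Lemma 6.2 to $v_t$, to $|v_t|$, and to the constant functions $v_t(y_t)$. With the stated probability,

$$|\hat\ell-\bar\ell|\le\kappa^\circ U+C\theta(U+\bar\ell_-),\qquad|\hat\varphi-\bar G|\le(\kappa^\circ+C\theta)\bar U,\tag{14}$$

$$\frac1m\sum_t|w_t|\le C(U+\bar\ell_-),\qquad\frac1m\sum_t|w_t(y_t)|\le C\bar U.$$

By Lemma 6.1, the last two bounds give $\hat\varphi-\hat\ell\le C\theta(\bar U+U+\bar\ell_-)$. Combining this with (14), for large enough $C_1$ we obtain

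$$\bar G-\bar\ell\le\kappa(\bar U+U+\bar\ell_-)\quad\text{on }Y.\tag{15}$$

At a minimizer of $G$ we have $\bar\ell\le0$ and $U=\Omega$. There (15) gives $\bar G\le\kappa(\bar G+2\Omega)$. Thus $\bar G\le3\kappa\Omega$ and $\bar U\le2\Omega$.

At any point where $\bar\ell<0$, (15) now gives $(1-\kappa)\bar\ell_-\le3\kappa U$. This proves the second part of (13), and the first then follows from (14). Finally, $G(\hat y)\le\bar G\le\Omega/4$ and $|\hat\varphi|\le5\kappa\Omega\le\Omega/4$. □

*Proof of Theorem 2.1.* Put $b=2+1/(4J+4)$, $\kappa_{-1}=0$, and $\kappa_j=b\kappa_{j-1}+C_1\theta_j$. Since $(b/2)^J\le2$, for small $c_1$ we have

$$\kappa_j\le2C_1(J+1)\theta_j\le2C_1c_1\le1/24.$$

We prove (13) with $\kappa=\kappa_j$ by induction on $j$. At level 0, (12) holds with $\kappa^\circ=0$ because $\Omega_0\ge4$. At level $j\ge1$ we have $\|z-z'\|=\omega_j/2$, so

$$U'\le G+\omega_j+2\Omega_j\le bU.$$

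The parent's inequalities (13) then give $|\hat a-\bar a|\le b\kappa_{j-1}U$ and

$$\bar a\ge\varphi-2\omega_j-12\kappa_{j-1}U\ge\varphi-U.$$

This is (12), so Lemma 6.3 applies.

There are at most $\varepsilon^{-d-1}$ cells, so all of them succeed with probability at least $1-\varepsilon$. On a cell of level $J$, both errors in Definition 1.3 are then at most $\Omega_J/4+\omega_J\le\varepsilon$. The number of calls is at most

$$2\sum_{j\le J}2^{dj}m_j\le C\sqrt n\,\Lambda^3\sum_{j\le J}2^{2J+(d-1)j}\le\sqrt n\,\varepsilon^{-d-1}\ln^C(1/\varepsilon).\qquad\square$$

The next proof uses the theorem of Bronshtein and Ivanov [15] in the following form. *For $0<\rho\le1$, every nonempty compact convex set $K\subset n\mathbb B$ contains a set $V$ of at most $C(n)\rho^{-\mu}$ points with $K\subset\operatorname{conv}V+\rho\mathbb B$.*

*Proof of Lemma 2.2.*

**Step 1. Nested bodies.** Put $B=\max\{2,\lceil\delta^{-1/J}\rceil\}$ and $\omega_j=B^{-j}$ for $0\le j\le J$. Then $2^{-J}\delta\le\omega_J\le\delta$. Partition $Z$ into nested cells of side $\omega_j$, and keep those that contain the $z$-component of a point of $X$. Set $K_Z=Y$. For a cell $Q$ with parent $Q'$ set

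$$K_Q=(1-1/B)\operatorname{conv}\{y:(y,z)\in X,\ z\in Q\}+K_{Q'}/B.$$

By induction, $K_Q$ contains these points $y$ and lies in $K_{Q'}$. Convexity and induction also give $G\le C\omega_j$ on $K_Q\times Q$, where $j$ is the level of $Q$. Hence $F$ varies by at most $C\omega_j$ on that set.

Say that a point $(y,z)$ with $z\in Q$ has *depth $\zeta$ at level $j$* if

$$y+(\zeta/\omega_j)(K_Q-K_Q)\subset K_Q.$$

It then has depth $\zeta$ at every coarser level, because $(K_{Q'}-K_{Q'})/B\subset K_Q-K_Q$.

By John's theorem there are affine coordinates in which $\mathbb B\subset K_Q\subset n\mathbb B$. The *frame* of $Q$ consists of the origin $y_Q$ and the $2n$ points at distance $1/2$ along the coordinate axes, each paired with the centre $z_Q$ of $Q$. Frame points have depth $\omega_j/(4n)$.

Let $y^\circ(z)=y_Q$, where $Q$ is the cell of level $J$ containing $z$. Then (i) holds, and the moved points have depth $\eta\omega_J/(4n)$ at level $J$.

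**Step 2. Predictions.** Let $x=(y,z)\in K_Q\times Q$, where $Q$ has level $j$, and omit $\xi$ from the notation. In John coordinates, $-y/(2n^2)$ is a convex combination $\sum_k\beta_kp_k$ of frame points. By convexity,

$$f(x)\ge f^-(x):=(1+2n^2)f(y_Q,z_Q)-2n^2\sum_k\beta_kf(p_k,z_Q)-\omega_j.$$

For an upper bound we use one of two sets $V\subset K_Q$.

(A) A set of at most $C\omega_j^{-\mu}$ points whose convex hull is within $\omega_j$ of $K_Q$ in the original norm.

(B) For $\zeta\le\omega_j/(4n)$, a set of at most $C(\omega_j/\zeta)^\mu$ points of depth $\zeta/2$ whose convex hull contains all points of depth $\zeta$.

The first exists by [15]. For the second, work in John coordinates and put $\rho=\zeta/\omega_j$. Let $K^1$ and $K^2$ be the convex sets of points of depth $\zeta$ and $\zeta/2$. Applying [15] to $K^2$ gives

$$K^1+\rho\mathbb B\subset K^2\subset\operatorname{conv}V+\rho\mathbb B.$$

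Comparison of support functions yields $K^1\subset\operatorname{conv}V$.

In case (A), and in case (B) when $x$ has depth $\zeta$, Carathéodory's theorem gives a convex combination of at most $n+1$ points of $V$ with

$$f(x)\le f^+(x):=\sum_v\lambda_vf(v,z_Q)+2\omega_j.$$

In each prediction the coefficients are bounded, sum to one, and do not depend on $\xi$. Step 1 therefore gives

$$f^-(x)\le f(x)\le f^+(x),\qquad\mathsf E\big(f^+(x)-f^-(x)\big)\le C\omega_j.\tag{16}$$

**Step 3. Approximate evaluation of one sample.** Let $P$ consist of at most $C\zeta^{-d}$ points of depth $\zeta\le\omega_j/(4n)$ at level $j$. Let $0<\tau\le C$. We claim that $f(\cdot,\xi)$ can be computed within $\tau$ on $P$, with an expected number of calls at most

$$C\big(B\zeta^{1-\chi_0}+\omega_j|P|\big)/\tau.\tag{17}$$

Put $P_{j+1}=P$. For $i=j,\dots,0$, let $P_i$ consist of the points used by the level-$i$ predictions for $P_{i+1}$. While $\omega_i\le\sqrt\zeta$, use (B) with depth $2^{i-j}\zeta$. At the coarser levels use (A). Each prediction uses a bounded number of points. Thus, writing $t=\omega_i\in[\zeta,1]$,

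$$t|P_i|\le Ct\min\{\zeta^{-d},\ t^{-d-\mu},\ t^{\mu-d}\zeta^{-\mu}\}\le C\zeta^{1-\chi_0}.\tag{18}$$

To check the last inequality, use the second term when $t\ge\zeta^\alpha$. When $t\le\zeta^\alpha$, use the first term if $\alpha=d/(d+\mu)$, and the third if $\alpha=1/2$. In each case the expression is a power of $t$. Its largest endpoint value is $\zeta^{1-d}$ or $\zeta^{-\alpha(d+\mu-1)}$, and (3) applies.

Call the oracle at the boundedly many points of $P_0$. Suppose the values on $P_i$ are known within $e_i$, where $e_0=0$. Then $f^\pm(x)$ are known within $Ae_i$ for $x\in P_{i+1}$, where $A$ is a constant. If their computed difference is at most $2Ae_i+\tau$, accept the computed $f^+(x)$. Its error is at most $e_{i+1}=5Ae_i+\tau$. Otherwise call the oracle at $x$.

A call is made only if $f^+(x)-f^-(x)>\tau$. By (16), this has probability at most $C\omega_i/\tau$. Since $\omega_i=B\omega_{i+1}$, summing with (18) gives (17). The final error is at most $C\tau$, and rescaling $\tau$ proves the claim.

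**Step 4. Mean residuals.** For $P$ as above and $x\in P$, let $h=f(x)-f^-(x)$, with the prediction of level $j$. Then $0\le h\le C$, and $\mathsf Eh\le C\omega_j$ by (16).

Apply Step 3 to $P$ together with the frames it uses. This gives a number $\tilde h$, determined by $\xi$, within $\tau$ of $h$. Put $h^\tau=(\tilde h-\tau)_+$. Then

$$(h-2\tau)_+\le h^\tau\le h,\qquad|h^\tau-h^{2\tau}|\le\min\{4\tau,h\}.$$

In particular, $\mathsf E(h^\tau-h^{2\tau})^2\le C\tau\omega_j$.

Start from a constant $\tau$ large enough that we may take $h^\tau=0$, and halve $\tau$ until it falls below a small multiple of $\delta$. Estimate each $\mathsf E(h^\tau-h^{2\tau})$ by an average over $\lceil\tau\omega_j\delta^{-2}\ln^C(1/\varepsilon)\rceil$ new samples. Recall that $\omega_j\ge2^{-J}\delta$. By Bernstein's inequality, for any prescribed constant $c>0$, the sum of these averages is within $c\delta$ of $\mathsf Eh$ for all $x\in P$, with probability at least $1-\varepsilon^2$. By (17), the expected number of calls is at most

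$$\delta^{-2}\omega_j\big(B\zeta^{1-\chi_0}+\omega_j|P|\big)\ln^C(1/\varepsilon).\tag{19}$$

**Step 5. Assembly.** Estimate $F$ on the frame of $Z$ by plain averaging, with $C\delta^{-2}\ln(1/\varepsilon)$ calls. For $j=0,\dots,J-1$, apply Step 4 to the union of the frames of level $j+1$. For $j=J$, apply it to the moved points.

We have $F(x)=\mathsf Ef^-(x)+\mathsf Eh$, and $\mathsf Ef^-(x)+\omega_j$ is a bounded linear combination of values of $F$ already estimated. Errors thus grow by a constant factor per level. As $J$ is fixed, a small enough $c$ gives (ii).

For the frames, $\zeta=\omega_{j+1}/(4n)\ge c\delta$ and $|P|\le C\zeta^{-d}$. Apart from logarithms, (19) is at most

$$CB^2\zeta^{2-\chi_0}\delta^{-2}\le CB^2\delta^{-\chi}\le C\varepsilon^{-\chi-2/J}.$$

For the moved points, $\zeta$ is of order $\varepsilon^{1+1/J}$ and $\omega_J\le\delta$. Apart from logarithms, (19) is at most

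$$C\big(B\zeta^{1-\chi_0}/\delta+\varepsilon^{-d}\big)\le C\varepsilon^{-\chi_0-\chi_0/J}.$$

Since $\max\{2,\chi_0\}\le d+1$, the total is at most $\varepsilon^{-\chi-(d+2)/J}$ for small $\varepsilon$. □
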